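# On the Price of Symmetry in Bi-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

When a categorical matrix records pairwise interactions within one set of objects, its rows and its columns should be partitioned in the same way. We ask how many clusters such a symmetric bi-clustering needs, in the worst case, to come within a factor α of the monochromatic cost of the best unconstrained k × k bi-clustering. Over every finite alphabet with at least two symbols, the answer has a sharp threshold at α = 1 + 1/√2. At this factor 2k clusters suffice, while every smaller constant factor requires Ω(k²). For α = 1 and a fixed alphabet of size q, the number of clusters needed is k² − (4 + o(1)) k log_q k. Intersecting the row clusters with the column clusters is therefore optimal to first order, and we determine the leading term of what can be saved.

# Chapter 1. Introduction

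## 1.1 Background

A bi-clustering partitions the rows and the columns of a matrix, cutting it into blocks. Its *monochromatic cost* counts the entries that differ from the most frequent value in their block. Wulff [9] introduced this cost for categorical data and studied its computational complexity, and Wulff, Urner and Ben-David [10] developed the subject further.

The thesis [9] describes two versions of the task. In the unconstrained version the row partition and the column partition are unrelated. In the *symmetric* version the matrix is symmetric and the two partitions must coincide. The symmetric version generalizes correlation clustering with a fixed number of clusters [2]. A symmetric matrix is a legitimate input to both versions, and our subject is how far apart the two optima can be.

## 1.2 The Price of Symmetry

Fix an alphabet of q ≥ 2 symbols. For a symmetric matrix M, let OPT_k(M) be the least cost of a bi-clustering with at most k row clusters and at most k column clusters. Let SYM_K(M) be the least cost of a symmetric bi-clustering with at most K clusters. For α ≥ 1 define

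$$K_\alpha(k)=\min\{K:\ \mathrm{SYM}_K(M)\le \alpha\,\mathrm{OPT}_k(M)\ \text{ for every symmetric } M\}.$$

The matrix may have any size, and we suppress the dependence on q. How does K_α(k) grow with k?

### 1.2.1 Motivation

The applications behind the monochromatic cost are symmetric: interactions between pairs of genes [7] or pairs of drugs [11]. Their aim is to assign each agent one functional class. An unconstrained solution assigns it two, a row class and a column class. Treating each pair of classes as a new class loses no accuracy, but it turns k classes into as many as k². The quantity K_α(k) measures how much of this growth is unavoidable.

For low-rank approximation in the Frobenius norm no such issue arises, since the spectral theorem provides a symmetric optimum. Lemma 2.2.4 of [9] asserts a similar principle for optimal 2 × 2 bi-clusterings whose majority values form a diagonal matrix. That lemma does not hold as stated (Section 4.2), which leads us to ask for the size of the gap.

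### 1.2.2 Relation to One-Way Clustering

The closest earlier result is due to Puolamäki, Hanhijärvi and Garriga [5]. They show that optimal separate clusterings of the rows and of the columns of a binary matrix give a bi-clustering within a factor 1 + √2 of the optimum. On a symmetric matrix one clustering serves for both sides, so their theorem gives K_{1+√2}(k) ≤ k when q = 2.

Constant-factor guarantees for other costs and for tensors appear in [1] and [4]. Riondato, García-Soriano and Bonchi [6] similarly obtain symmetric graph summaries from one-way clusterings. We know of no earlier bound that improves on k² for a factor below 1 + √2, and of no earlier superlinear lower bound.

Two of our ingredients come from [5]. Lemma 3.1.2 extends their block inequality from two symbols to any number. The construction in Section 2.1 is modelled on their extremal block, a square of ones occupying half of the area.

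### 1.2.3 The Contribution of This Research

Put α\* = 1 + 1/√2 ≈ 1.707.

**Theorem 1.2.1.** *Let q ≥ 2.*

*(a) K_{α\*}(k) ≤ 2k for every k.*

*(b) For every α with 1 ≤ α < α\* there is κ_α > 0 such that K_α(k) ≥ κ_α k² for every k.*

Thus doubling the number of clusters brings the factor down to α\*, and no budget of o(k²) clusters gives a smaller constant. Our second result concerns the case in which no loss is allowed.

**Theorem 1.2.2.** *For every fixed q ≥ 2, as k → ∞,*

$$K_1(k)=k^2-(4+o(1))\,k\log_q k .$$

After fixing notation in Section 1.3, we prove the lower bounds in Chapter 2. Chapter 3 gives the two symmetrization algorithms that match them. Chapter 4 considers symmetric solutions with no extra clusters, where for general k we locate the best factor only within [2, 1 + √2]. Chapter 5 concludes.

## 1.3 Preliminaries

Let Σ = {0, …, q − 1}, let V be a finite set, and let M ∈ Σ^{V×V} be symmetric. We write d(M, B) for the number of entries in which M and B differ. The symbol ‖·‖ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

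**Definition 1.3.1.** For X, Y ⊆ V, let φ(X × Y) be the number of entries of M in X × Y that differ from a most frequent value of that block. The *cost* of a bi-clustering is the sum of φ over its blocks. For a partition P of V, cost(P) is the cost of using P for both the rows and the columns.

We omit the normalization by |V|² used in [9], since it does not affect ratios.

**Definition 1.3.2.** Two maps r, c : V → [k] and a *label matrix* L ∈ Σ^{k×k} define the *pattern*

$$B(x,y)=L(r(x),c(y)).$$

The *cell* of x is the pair (r(x), c(x)) in the *grid* Γ = [k] × [k].

OPT_k(M) is the minimum of d(M, B) over all such patterns. The blocks X × Y and Y × X of M contain the same values, so φ(X × Y) = φ(Y × X). It follows that SYM_K(M) is the minimum of d(M, S) over symmetric matrices S that are constant on the blocks of a partition with at most K clusters. We call such an S a *symmetric K-pattern*.

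**Claim 1.3.3.** *For every α ≥ 1 we have k ≤ K_α(k) ≤ k².*

*Proof.* Refining a partition never increases the cost, so grouping the elements by their cells gives SYM_{k²}(M) ≤ OPT_k(M). The k × k identity matrix has cost zero with k clusters and positive cost with fewer. ∎

We use Hoeffding's inequality [3]. If Z is a sum of independent variables confined to intervals of lengths ℓ_i, then each of the events Z ≥ 𝔼Z + t and Z ≤ 𝔼Z − t has probability at most exp(−2t²/Σℓ_i²).

# Chapter 2. Lower Bounds

In this chapter r and c denote the two coordinate maps of the grid Γ. Every label matrix L then defines a pattern B on Γ × Γ.

## 2.1 Construction of the Matrix M

Put θ = 1/√2.

**Lemma 2.1.1.** *For every k there is L ∈ {0,1}^{k×k} such that the matrix E(i,j) = L(i,j) − θ satisfies ‖E‖ ≤ 4√k.*

*Proof.* Choose the entries of L independently, each equal to 1 with probability θ. The unit sphere of ℝ^k has a 1/4-net of at most 9^k points, and ‖E‖ ≤ 2 max uᵀEv over u, v in this net [8, Chapter 4]. For fixed unit vectors, Hoeffding's inequality gives Pr[uᵀEv ≥ 2√k] ≤ e^{−8k}. Since 81^k e^{−8k} < 1, a suitable L exists. ∎

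Fix such an L. Take V = Γ and define the symmetric binary matrix

$$M(x,y)=B(x,y)\,B(y,x)=L(r(x),c(y))\cdot L(r(y),c(x)).$$

If X and Y are typical rows of the grid, the ones in the block X × Y form a rectangle of about half its area. The same holds for two columns. If X is a row and Y is a column, the first factor is constant and the block is cheaper. At most half of all pairs can be of this cheaper kind, and we show that no partition with o(k²) clusters does substantially better.

## 2.2 Proof of the Quadratic Bound

**Theorem 2.2.1.** *Let 1 ≤ K ≤ k² and ε = (K/k²)^{1/5}. Then*

$$\mathrm{OPT}_k(M)\le\big(\theta(1-\theta)+4\varepsilon\big)k^4,\qquad \mathrm{SYM}_K(M)\ge\big(\theta/2-35\varepsilon\big)k^4 .$$

Note that k^{−1/2} ≤ ε ≤ 1. Fix a partition P of Γ with at most K clusters. Put Q(x,y) = E(r(x),c(y)) E(r(y),c(x)), and define

$$T_1=\sum_{X,Y\in P}\Big|\sum_{x\in X,\,y\in Y}E(r(x),c(y))\Big|,\qquad T_2=\sum_{X,Y\in P}\Big|\sum_{x\in X,\,y\in Y}Q(x,y)\Big| .$$

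**Lemma 2.2.2.** *T₂ ≤ 16εk⁴.*

*Proof.* Up to a permutation of its columns, Q is E ⊗ Eᵀ, so ‖Q‖ ≤ 16k. For a fixed cluster X, the sum over Y is at most

$$\|Q^{\mathsf T}\mathbf 1_X\|_1\le k\,\|Q\|\sqrt{|X|}.$$

By Cauchy–Schwarz, Σ_X √|X| ≤ k√K. Hence T₂ ≤ 16k³√K ≤ 16εk⁴. ∎

**Lemma 2.2.3.** *T₁ ≤ (θ(1 − θ)/2 + 13ε)k⁴.*

*Proof.* Call a cell x of a cluster X *row-heavy* if at least ε²|X| cells of X lie in the row of x. Define *column-heavy* in the same way. Let H_R and H_C be the sets of row-heavy and column-heavy cells.

The row-heavy cells of a cluster occupy at most ε^{−2} rows, and its column-heavy cells occupy at most ε^{−2} columns. So each cluster has at most ε^{−4} cells of both kinds, and

$$|H_R|+|H_C|\le k^2+K\varepsilon^{-4}=(1+\varepsilon)k^2. \tag{2.1}$$

We split the pairs (x,y) in T₁ into three groups and apply the triangle inequality.

1. *Pairs with x ∉ H_R.* Let u_X(i) count the cells of X ∖ H_R in row i. These counts are at most ε²|X| and sum to at most |X|, so ‖u_X‖ ≤ ε|X|. The contribution is at most
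$$\sum_X\sum_{y\in\Gamma}\big|(E^{\mathsf T}u_X)(c(y))\big|=k\sum_X\|E^{\mathsf T}u_X\|_1\le k\cdot\sqrt k\cdot4\sqrt k\cdot\varepsilon k^2=4\varepsilon k^4 .$$

2. *Pairs with x ∈ H_R and y ∉ H_C.* Let v_Y(j) count the cells of Y ∖ H_C in column j. The contribution is at most Σ_Y Σ_{x∈Γ} |(Ev_Y)(r(x))|. The same calculation bounds this by 4εk⁴.

3. *Pairs in H_R × H_C.* Every entry of E equals −θ or 1 − θ, so
$$|E(i,j)|=2\theta(1-\theta)+(1-2\theta)E(i,j).$$
Let u(i) count the cells of H_R in row i, and let v(j) count the cells of H_C in column j. Both vectors have norm at most k^{3/2}. The contribution is at most
$$\sum_{i,j}u(i)\,|E(i,j)|\,v(j)\le 2\theta(1-\theta)|H_R||H_C|+4k^{7/2}.$$
By (2.1), |H_R||H_C| ≤ (1 + ε)²k⁴/4. So this group contributes at most (θ(1 − θ)/2 + 5ε)k⁴.

Adding the three bounds proves the lemma. ∎

*Proof of Theorem 2.2.1.* Let ν be the fraction of ones in L. Then |ν − θ| ≤ ‖E‖/k ≤ 4ε. The pattern B differs from M exactly when L(r(x),c(y)) = 1 and L(r(y),c(x)) = 0. The four indices range independently over [k], so d(M,B) = ν(1 − ν)k⁴. This gives the first inequality.

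For a binary block,

$$\varphi(X\times Y)=\tfrac12|X||Y|-\Big|\sum_{x\in X,\,y\in Y}\big(M(x,y)-\tfrac12\big)\Big| .$$

Since θ² = 1/2,

$$M(x,y)-\tfrac12=\theta E(r(x),c(y))+\theta E(r(y),c(x))+Q(x,y).$$

Summing over the blocks and applying the two lemmas, we obtain

$$\mathrm{cost}(P)\ge \tfrac12k^4-2\theta T_1-T_2\ge\Big(\tfrac12-\tfrac{1-\theta}2-35\varepsilon\Big)k^4 .$$

This is the second inequality. ∎

*Proof of Theorem 1.2.1(b).* The ratio of θ/2 to θ(1 − θ) is α\*. Given α < α\*, choose ε₀ ∈ (0,1] with θ/2 − 35ε₀ > α(θ(1 − θ) + 4ε₀). Then SYM_K(M) > α OPT_k(M) whenever 1 ≤ K ≤ ε₀⁵k². Since M is binary, it is available over every alphabet. Take κ_α = ε₀⁵. ∎

## 2.3 The Lower Bound for Lossless Symmetrization

**Theorem 2.3.1.** *For fixed q ≥ 2 we have K₁(k) ≥ k² − (4 + o(1)) k log_q k.*

We first reduce the statement to a combinatorial property of label matrices.

**Definition 2.3.2.** A partition of Γ is *faithful* to L if for every two classes X and Y, possibly equal, there is a symbol σ such that σ ∈ {B(x,y), B(y,x)} for all x ∈ X and y ∈ Y.

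**Lemma 2.3.3.** *If some L ∈ Σ^{k×k} has no faithful partition with at most K classes, then K₁(k) > K.*

*Proof.* Let V consist of N copies of each cell, and extend B to V. For each unordered pair {x,y}, including x = y, let an independent fair coin set M(x,y) = M(y,x) to either B(x,y) or B(y,x). Let D be the set of ordered pairs with B(x,y) ≠ B(y,x). For every outcome,

$$\mathrm{OPT}_k(M)\le d(M,B)=|D|/2.$$

Fix a symmetric K-pattern S. Assign each cell to a cluster of S that contains at least N/K of its copies. The resulting partition of Γ is not faithful, so at least (N/K)² entries satisfy S(x,y) ∉ {B(x,y), B(y,x)}. At these entries S always differs from M. At every other entry of D it differs with probability 1/2. Hence

$$\mathbb E\,d(M,S)\ge |D|/2+N^2/(2K^2).$$

The distance d(M,S) is a sum of at most k⁴N² independent variables with values in [0,2]. By Hoeffding's inequality,

$$\Pr\big[d(M,S)\le|D|/2\big]\le\exp\big(-N^2/(8K^4k^4)\big).$$

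There are at most K^{k²N} q^{K²} choices of S. For large N, some outcome therefore has SYM_K(M) > |D|/2. ∎

Let F be a forest whose vertex set is the set [k] of columns. Say that row i *respects* F if L(i,j) = L(i,j′) for every edge jj′ of F.

**Lemma 2.3.4.** *For fixed q and large k, there is L ∈ Σ^{k×k} such that both L and Lᵀ have the following properties.*

1. *For any two distinct rows i and i′, some column has 0 in row i and 1 in row i′.*
2. *If h ≥ 1 distinct rows respect a forest with m ≥ 1 edges, then*
$$mh\ln q\le m\ln(ek^2/m)+h\ln(ek/h)+3\ln k. \tag{2.2}$$

*Proof.* Choose L uniformly at random. Property 1 fails with probability at most k²(1 − q^{−2})^k.

There are at most (ek²/m)^m forests with m edges and at most (ek/h)^h sets of h rows. A given set respects a given forest with probability q^{−mh}. So a pair (m,h) that violates (2.2) is realized with probability less than k^{−3}, and there are at most k² such pairs.

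The same estimates apply to Lᵀ. The total failure probability tends to zero. ∎

*Proof of Theorem 2.3.1.* Take L from Lemma 2.3.4, and let P be faithful to it. The number of classes of P is k² − Σ_{X∈P}(|X| − 1). By Lemma 2.3.3 it suffices to bound this sum by (4 + o(1)) k log_q k.

*Step 1. Every class lies in one row or in one column.* Suppose that two cells x and x′ of one class differ in both coordinates. Property 1, applied to L and to Lᵀ, lets us choose the two coordinates of a cell y so that

$$B(x,y)=B(y,x)=0,\qquad B(x',y)=B(y,x')=1.$$

This contradicts faithfulness. So any two cells of a class share a row or a column. If two distinct cells share a row, a cell outside that row cannot share a column with both. The same holds with rows and columns exchanged, and the assertion follows.

*Step 2. A forest for each row.* For each class contained in row i, join its columns by a path. Let F_i be the union of these disjoint paths. Its number of edges, |F_i|, is the contribution of these classes to Σ(|X| − 1).

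We claim that for i ≠ i′, either row i′ respects F_i or row i respects F_{i′}. Otherwise there is a class X in row i on which L(i′,c(x)) is not constant, and a class Y in row i′ on which L(i,c(y)) is not constant. For any symbol σ we can then choose x ∈ X and y ∈ Y with

$$B(y,x)=L(i',c(x))\ne\sigma,\qquad B(x,y)=L(i,c(y))\ne\sigma.$$

This again contradicts faithfulness.

*Step 3. Few forests are large.* Let τ(m) be the number of rows i with |F_i| ≥ m. By Step 2 and averaging, one of these forests is respected by at least h = ⌊τ(m)/2⌋ rows. So is any subforest of it with m edges. If h ≥ 1, then (2.2) gives

$$h\Big(\ln q-\frac{\ln(ek/h)}m\Big)\le\ln\frac{ek^2}m+\frac{3\ln k}m. \tag{2.3}$$

Write λ = ln k. We use (2.3) and τ(m) ≤ 2h + 1 at three values of m.

- At m₁ = ⌈k/λ⌉, the bracket is ln q − o(1) and the right side is (1 + o(1))λ. Hence τ(m₁) ≤ (2 + o(1)) log_q k.
- At m₂ = ⌈λ²⌉, the bracket is ln q − o(1) and the right side is O(λ). Hence τ(m₂) = O(λ).
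- At m₃ = ⌈√λ⌉, the right side is O(λ). If h ≥ k/λ², the bracket is again ln q − o(1), and (2.3) fails for large k. Hence τ(m₃) = O(k/λ²).

Every forest has fewer than k edges, so

$$\sum_i|F_i|\le k\,\tau(m_1)+m_1\tau(m_2)+m_2\tau(m_3)+m_3k\le(2+o(1))\,k\log_qk .$$

The same argument applied to Lᵀ bounds the contribution of the classes contained in columns. Adding the two bounds completes the proof. ∎

When the alphabet grows with k, there may be no saving at all.

**Corollary 2.3.5.** *If q ≥ k, then K₁(k) = k².*

*Proof.* Let L be a Latin square. Suppose that distinct cells x and x′ lie in one class X of a faithful partition. The symbol for X × X must equal both B(x,x) and B(x′,x′), which are the entries of L at x and at x′. So these cells differ in both coordinates. Then B(x,x′) is another entry in the row of x, and B(x′,x) is another entry in its column. Both differ from B(x,x), a contradiction. Now apply Lemma 2.3.3 and Claim 1.3.3. ∎

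# Chapter 3. Symmetrization Algorithms

Both algorithms take a symmetric matrix M and a pattern B given by (r, c, L). For Z ⊆ V × V, let err(Z) be the number of entries of Z at which M and B differ.

## 3.1 Symmetrization with 2k Clusters

**Theorem 3.1.1.** *A deterministic polynomial-time algorithm finds, from M and (r, c, L), a partition P with at most 2k clusters and cost(P) ≤ α\* d(M,B).*

Applied to an optimal pattern, this proves Theorem 1.2.1(a).

### 3.1.1 Algorithm Overview

Each element keeps just one of its two labels. We describe the randomized version and remove the randomness in the analysis.

> **Algorithm 1**
>
> 1. Place each x ∈ V in U or in W by an independent fair coin.
> 2. Group the elements of U by r(x).
> 3. Group the elements of W by c(x).
> 4. Return the partition P_U formed by all these groups.

Between U and W the original labels remain usable. Inside U, and inside W, we lose a factor 1 + √2. As in the classical random cut, half of the pairs are of each kind in expectation.

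### 3.1.2 Algorithm Analysis

For two symbols, the following lemma is inequality (5) of [5]. We give a different proof that covers every alphabet.

**Lemma 3.1.2.** *For nonempty X, Y ⊆ V and any maps a : X → Σ and b : Y → Σ,*

$$\varphi(X\times Y)\le\frac{1+\sqrt2}2\sum_{x\in X,\,y\in Y}\Big(\mathbf 1[M(x,y)\ne a(x)]+\mathbf 1[M(x,y)\ne b(y)]\Big).$$

*Proof.* Choose x ∈ X and y ∈ Y independently and uniformly. Write A = M(x,y), a = a(x) and b = b(y), and put

$$Z=\mathbf 1[A\ne a]+\mathbf 1[A\ne b],\qquad f=\max_\sigma\Pr[A=\sigma],\qquad\delta=\sqrt2-1 .$$

Then 1 − δ² = 2δ, and the assertion is equivalent to

$$\mathbb EZ+2\delta f\ge2\delta. \tag{3.1}$$

Let s_σ = (Pr[a = σ] Pr[b = σ])^{1/2}. By Cauchy–Schwarz these numbers sum to at most 1. Rename the symbols so that s₀ ≥ s₁ ≥ ⋯, and put ρ = Σ_{σ≥1} s_σ². Then

$$\Pr[a\ne b]=1-s_0^2-\rho,\qquad \rho\le s_1(1-s_0).$$

*Case 1: ρ ≤ δ²(1 − s₀²).* For every outcome,

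$$Z+2\delta\,\mathbf 1[A=0]\ge\mathbf 1[a\ne b]+2\delta\,\mathbf 1[a=b=0].$$

Taking expectations gives 𝔼Z + 2δf ≥ (1 − δ²)(1 − s₀²) + 2δs₀² = 2δ.

*Case 2: ρ > δ²(1 − s₀²).* For every outcome,

$$Z+\delta\,\mathbf 1[A\in\{0,1\}]\ge\mathbf 1[a\ne b]+\delta\,\mathbf 1[a,b\in\{0,1\}].$$

Indeed, Z ≥ 1 when a ≠ b, and Z = 2 when a and b lie in {0,1} but A does not. By Cauchy–Schwarz, Pr[a, b ∈ {0,1}] ≥ (s₀ + s₁)². After taking expectations, (3.1) will follow from

$$F(s_0,s_1):=\delta^2+\delta(s_0+s_1)^2-s_0^2-s_1(1-s_0)\ge0 .$$

The assumption of this case, together with ρ ≤ s₁(1 − s₀), places (s₀,s₁) in the triangle

$$\delta^2(1+s_0)\le s_1\le\min(s_0,\,1-s_0).$$

In this triangle s₀ ≤ (1 − δ²)/(1 + δ²) = 1/√2. The function F is concave in s₀, so it suffices to check the three sides.

1. If s₀ = s₁ = s, then F = 4δs² − s + δ². Its discriminant 1 − 16δ³ is negative, since δ³ = 5√2 − 7 > 0.07.
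2. If s₁ = 1 − s₀, then F = 2 − √2 − s₀² − (1 − s₀)². This decreases on [1/2, 1/√2] and vanishes at the right endpoint.
3. If s₁ = δ²(1 + s₀), then F = δ((s₀ + s₁)² − 2s₀²). This is nonnegative when s₁ ≥ δs₀, which holds because s₀ ≤ 1/√2 = δ/(1 − δ). ∎

Let g be the number of diagonal entries at which M and B differ. Let err° count only the off-diagonal errors.

**Lemma 3.1.3.** *For every U ⊆ V, with W = V ∖ U, we have cost(P_U) ≤ Ψ(U), where*

$$\Psi(U)=g+(1+\sqrt2)\big(\mathrm{err}^\circ(U\times U)+\mathrm{err}^\circ(W\times W)\big)+2\,\mathrm{err}^\circ(U\times W).$$

*Proof.* Replacing the diagonal of M by that of B preserves symmetry and changes the cost of any partition by at most g. So we may assume that g = 0 and err° = err.

Let X and Y be clusters inside U. On X × Y the value B(y,x) depends only on x, and B(x,y) depends only on y. Lemma 3.1.2 and the symmetry of M give

$$\varphi(X\times Y)\le\tfrac{1+\sqrt2}2\big(\mathrm{err}(X\times Y)+\mathrm{err}(Y\times X)\big).$$

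The same bound holds inside W, where B(x,y) depends only on x and B(y,x) only on y.

If X ⊆ U and Y ⊆ W, then B is constant on X × Y. Hence φ(Y × X) = φ(X × Y) ≤ err(X × Y). Summing over all blocks proves the lemma. ∎

*Proof of Theorem 3.1.1.* An off-diagonal entry lies in (U × U) ∪ (W × W) with probability 1/2, and in U × W with probability 1/4. Therefore

$$\mathbb E\,\Psi(U)=g+\Big(\frac{1+\sqrt2}2+\frac12\Big)\big(d(M,B)-g\big)\le\alpha^*\,d(M,B).$$

Each term of Ψ depends on at most two coins, so its conditional expectations can be computed in polynomial time. Fix the coins one at a time, never increasing the conditional expectation of Ψ. ∎

## 3.2 Lossless Symmetrization

**Theorem 3.2.1.** *Let m ≥ 0 be an integer with t = 2m + 1 ≤ k. Algorithm 2 returns a partition with at most*

$$k^2-2t\,(k-t-q^{m+1})$$

*clusters and expected cost at most d(M,B).*

### 3.2.1 Algorithm Overview

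We start from the partition into cells and merge cells within t rows and t columns of the grid. The merging keeps B or Bᵀ constant on every block. Step 2 of Section 2.3 suggests how to do this: of any two chosen rows, only one has to respect the merges made in the other. We share out these obligations in a cyclic order.

> **Algorithm 2**
>
> 1. Independently choose uniformly random sequences (i_s) and (j_s), each consisting of t distinct elements of [k] and indexed by s ∈ ℤ_t. Let I and J be their sets of values.
> 2. Group the elements with r(x) = i_s and c(x) ∉ J by s and by the vector (L(i_s,c(x)), …, L(i_{s+m},c(x))). Call these groups *horizontal*.
> 3. Group the elements with c(x) = j_s and r(x) ∉ I by s and by the vector (L(r(x),j_s), …, L(r(x),j_{s+m})). Call these groups *vertical*.
> 4. Group the remaining elements by their cells, and return all the groups.

### 3.2.2 Algorithm Analysis

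For clusters X and Y, write X → Y in each of the following cases.

1. X is not vertical and Y is not horizontal.
2. Both are horizontal, Y lies in row i_s, and X lies in one of the rows i_s, …, i_{s+m}.
3. Both are vertical, X lies in column j_s, and Y lies in one of the columns j_s, …, j_{s+m}.

**Lemma 3.2.2.** *If X → Y, then B is constant on X × Y. For all clusters X and Y, at least one of X → Y and Y → X holds.*

*Proof.* In case 1, r is constant on X and c is constant on Y. In case 2, B(x,y) is a fixed coordinate of the vector defining Y. In case 3, it is a fixed coordinate of the vector defining X.

Unless both clusters are horizontal or both are vertical, case 1 applies in some direction. Otherwise, note that for any s, s′ ∈ ℤ_{2m+1}, one of s − s′ and s′ − s lies in {0, …, m}. So case 2 or case 3 applies in some direction. ∎

*Proof of Theorem 3.2.1.* Steps 2 and 3 create at most 2tq^{m+1} clusters. Step 4 creates at most t² + (k − t)². These add up to the stated number.

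For x ∈ X and y ∈ Y, set w(x,y) = 1/2 if both X → Y and Y → X hold. Set w(x,y) = 1 if only the first holds, and w(x,y) = 0 if only the second holds. Thus w is constant on blocks, and w(x,y) + w(y,x) = 1. By Lemma 3.2.2 and the identity φ(X × Y) = φ(Y × X),

$$\varphi(X\times Y)\le w(x,y)\,\mathrm{err}(X\times Y)+w(y,x)\,\mathrm{err}(Y\times X).$$

Summing over the blocks of the returned partition P gives

$$\mathrm{cost}(P)\le2\sum_{x,y\in V}w(x,y)\,\mathbf 1[M(x,y)\ne B(x,y)]. \tag{3.2}$$

The value w(x,y) depends only on the cells of x and y and on the two random sequences. In particular, it does not depend on L. It is unchanged if the row names and the column names are permuted in the cells and in the sequences simultaneously.

Exchanging the row names r(x), r(y) and the column names c(x), c(y) swaps the two cells and preserves the distribution of the sequences. Hence 𝔼w(x,y) = 𝔼w(y,x) = 1/2. Taking expectations in (3.2) completes the proof. ∎

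*Proof of Theorem 1.2.2.* Apply Theorem 3.2.1 to an optimal pattern, with m = ⌊log_q(k/ln k)⌋. Then t = (2 + o(1)) log_q k and t + q^{m+1} = o(k). Some outcome has cost at most OPT_k(M), so

$$K_1(k)\le k^2-(4+o(1))\,k\log_qk.$$

Theorem 2.3.1 is the matching lower bound. ∎

# Chapter 4. Additional Research Directions

## 4.1 Symmetry Without Extra Clusters

One can also ask for the least α with K_α(k) = k. We have a partial answer. For q = 2, part 1 below is the consequence of [5] noted in Section 1.2.2.

**Claim 4.1.1.**

1. *For all k and q, K_{1+√2}(k) = k.*
2. *For all k ≥ 2 and 1 ≤ α < 2, K_α(k) > k.*
3. *For q = 2, K₂(2) = 2. Thus the worst-case factor for binary matrices and two clusters is exactly 2.*

*Proof.* (1) Take U = V in Lemma 3.1.3, and use Claim 1.3.3.

(2) Let M be block diagonal with k blocks of size 2 × 2. The first block, on indices a and b, has ones off its diagonal and zeros on it. The second block is zero, and the other blocks consist of ones. Changing the entry (b,a) to 0 leaves k distinct rows and k distinct columns, so OPT_k(M) ≤ 1.

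A symmetric S with d(M,S) ≤ 1 can differ from M only in one diagonal entry. Its rows a and b are then distinct, and both are nonzero on {a,b}. Each of the other k − 1 blocks has an unchanged row. These rows are distinct and vanish on {a,b}. So S has at least k + 1 distinct rows, which shows that SYM_k(M) ≥ 2.

(3) Let B be an optimal pattern. After possibly exchanging the two symbols, either the ones of B form a rectangle U × W, or its label matrix is the identity.

In the first case, let S have its ones on (U ∩ W) × (U ∩ W). Then S(x,y) ∈ {B(x,y), B(y,x)} for all x and y. Hence d(M,S) ≤ d(M,B) + d(M,Bᵀ) = 2d(M,B).

In the second case, use the symbols ±1 and write B = uvᵀ. Let V₊ be the set where u = v, and let V₋ be its complement. Suppose that |V₋| ≤ |V₊|. Since B and Bᵀ are opposite on V₊ × V₋,

$$d(M,B)\ge\mathrm{err}(V_+\times V_+)+|V_+||V_-|.$$

The symmetric 2-patterns uuᵀ and vvᵀ agree with B on V₊ × V₊. They are opposite to each other between V₊ and V₋. Their average distance from M is therefore at most

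$$\mathrm{err}(V_+\times V_+)+|V_+||V_-|+|V_-|^2\le2\,d(M,B).$$

If |V₋| > |V₊|, use −uuᵀ and −vvᵀ and exchange the roles of the two sets. ∎

## 4.2 Diagonal Optima Need Not Be Symmetric

Following [9], call a bi-clustering *diagonal* if its matrix of majority values is the identity. The next example contradicts Lemma 2.2.4 of [9]. It concerns that step of the hardness proof and says nothing against the hardness statement itself.

**Claim 4.2.1.** *There is a symmetric binary 8 × 8 matrix with a diagonal optimal 2 × 2 bi-clustering and with SYM₂(M) > OPT₂(M).*

*Proof.* Use the symbols ±1, and put

$$G=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad z=(1,1,-1,-1)^{\mathsf T},\quad M=\begin{pmatrix}zz^{\mathsf T}&H\otimes G\\H\otimes G&-zz^{\mathsf T}\end{pmatrix}.$$

The matrix H ⊗ G annihilates z and has norm 2√2. Hence ‖M‖ = 4, and the eigenspaces for 4 and −4 are spanned by (z,0) and (0,z) respectively. Every row of M sums to zero. For a ±1 matrix B we have d(M,B) = 32 − ⟨M,B⟩/2.

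Every 2 × 2 pattern has one of two forms.

- If B = uvᵀ with sign vectors u and v, then ⟨M,B⟩ ≤ 4 · 8 = 32.
- If B = ±(2·𝟏_U𝟏_Wᵀ − 𝟏𝟏ᵀ), put u = 2·𝟏_U − 𝟏 and v = 2·𝟏_W − 𝟏. Then ⟨M,B⟩ = ±uᵀMv/2 ≤ 16.

The value 32 is attained by u = (z,z) and v = (z,−z). This bi-clustering is diagonal, with block sums 8 on the diagonal and −8 off it. A symmetric 2-pattern attaining 32 would have the form ±uuᵀ, with u an eigenvector for ±4. Such eigenvectors have zero coordinates, so none is a sign vector. ∎

# Chapter 5. Conclusions

## 5.1 Conclusions and Directions for Further Research

We have determined the order of growth of K_α(k) for every fixed α ≥ 1. It is linear for α ≥ 1 + 1/√2 and quadratic below that value, over every finite alphabet. For lossless symmetrization over a fixed alphabet we have also found the second-order term.

Three questions remain open. The least factor achievable for all k without extra clusters lies in [2, 1 + √2], and we know of no example exceeding 2. At the threshold, we do not know the best constant in place of the 2 in 2k. Finally, for 1 < α < α\*, it is natural to ask whether K_α(k)/k² converges, and to what function of α.
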